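# Cubic Tariffs Are the Limit for Tracking the Offline Equilibrium of a Voltage-Constrained Storage Game in Real Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Customer-owned batteries on a distribution feeder compete through prices and shared voltage limits. For prices affine in the total demand, Gupta, Kekatos, and Saad gave a real-time solver whose mean-square distance from equilibrium is $O(1/S)$ for batteries of capacity $S$. This paper determines how far that guarantee extends. Users are net consumers, data are iid, and the tariff $\psi(D)$ is increasing, convex, and piecewise smooth in the total demand $D$. The target is the variational equilibrium computed with hindsight, and each period's squared error is weighted by its tariff coefficient. If $\psi$ has no kink and $D\psi''\le2\psi'$, the $O(1/S)$ bound holds on every radial feeder, and its order is optimal. For every other tariff, there is a fixed feeder and data distribution on which every real-time solver has error bounded away from zero as $S\to\infty$. This holds even with known statistics, unlimited computation, and exact forecasts for $S^2$ periods. Power-law tariffs can therefore be tracked up to degree three and no further. For a piecewise-linear tariff, one kink and three users suffice for failure.

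## I. Introduction

Batteries behind the meter respond to common prices and draw on common voltage headroom. Their equilibrium schedule depends on future loads and prices, whereas charging decisions must be made now. A large battery averages out randomness, so one expects the future to matter less as capacity grows. Whether it does turns out to depend on the curvature of the tariff.

Real-time guarantees for storage commonly rest on Lyapunov optimization [2], which yields cost gaps of order $1/S$ for single and networked units [3], [4]. Offline schedules are described by piecewise-constant multipliers [5]. The loss from not knowing the future has been quantified for a Brownian taut string [6] and for trading with storage [7], and minimax regret under adversarial data is studied in [8]. All of these works have a single objective. Gupta, Kekatos, and Saad [1] treat competing owners under voltage constraints. They use an exact potential to bound the distance between real-time and equilibrium decisions [1, Th. 4]. Their prices are affine, and they remark that piecewise-linear ones could also be handled [1, Remark 1].

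Nonlinear prices have mainly been studied in static games. Rosen's condition [9] gives uniqueness for polynomial prices up to a degree near three, in routing [10] and in electricity billing [11]. On parallel links, uniqueness needs no such restriction [12]. Computing equilibria can be PPAD-hard [13], with sharp degree thresholds in network Cournot competition [14]. Price nonlinearity also affects the welfare loss of strategic storage [15]. None of these results says whether a causal controller can follow the equilibrium.

The main contribution is an impossibility theorem that needs no complexity assumption (Section V). Beyond cubic curvature, the equilibrium can depend on the distant future by a constant amount, however large the batteries are. Second, the threshold is exact: up to cubic curvature, the solver of [1] keeps its $O(1/S)$ guarantee without a potential (Section IV). Third, for tariffs without kinks, the failure is caused by shared voltage limits and disappears in their absence. As a by-product, the order $1/S$ in [1] is optimal. All results concern iid data, net consumers, the offline variational equilibrium, and the weighted error, as defined in Sections II and III.

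Regarding notation, boldface letters are vectors or matrices, and $[x]_+:=\max\{x,0\}$. For a process over a horizon $T$, the symbols $\overline{\mathbb E}[x^t]$ and $\underline{\mathbb E}[x^t]$ denote the upper and lower limits of $\frac1T\sum_{t<T}\mathbb E[x^t]$ as $T\to\infty$.

## II. System Model and Problem Formulation

The model is that of [1] with a general tariff. A radial feeder serves $N$ users, one per bus. The data $\omega^t$ of period $t$ consist of a regulation signal $r^t\in\{\pm1\}$, coefficients $c_0^t,c_p^t,c_r^t\ge0$, and active and reactive loads $\boldsymbol\ell^t,\mathbf q^t$. They are iid with compact support.

Battery $n$ has a fixed initial state of charge (SoC) and obeys
$$s_n^{t+1}=s_n^t+b_n^t,\qquad 0\le s_n^t\le S_n. \tag{1}$$
The decision $\mathbf b^t$ must lie in the set $\mathcal B^t$ defined by
$$\underline b_n\le b_n\le\overline b_n,\qquad r^tb_n\ge0, \tag{2}$$
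$$\alpha\mathbf 1\le-\mathbf R(\boldsymbol\ell^t+\mathbf b)-\mathbf X\mathbf q^t\le\beta\mathbf 1. \tag{3}$$
Here $\underline b_n<0<\overline b_n$ and $\alpha<\beta$. The entry $R_{mn}$ is twice the resistance shared by the paths from the substation to buses $m$ and $n$. The invertible matrix $\mathbf X$ is built likewise from reactances.

With net demands $p_n=\ell_n^t+b_n$ and total demand $D=\sum_np_n$, user $n$ pays
$$f_n^t(\mathbf b)=\big[c_0^t+c_p^t\psi(D)\big]p_n-r^tc_r^tb_n. \tag{4}$$
Throughout, the tariff $\psi$ is positive, continuous, and convex on a compact interval $\mathcal I\subset(0,\infty)$. It has finitely many $C^3$ pieces and slope at least $\sigma>0$. Reference [1] takes $\psi(D)=D$. Define the *curvature*
$$\eta:=\sup_{D}\frac{D\psi''(D)}{\psi'(D)},$$
with $\eta:=\infty$ if $\psi$ has a kink. For $\psi(D)=D^k$, it equals $k-1$.

Three assumptions are in force, of which the first two come from [1].

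- **(a1)** $S_n>\overline b_n-\underline b_n$ for all $n$.
- **(a2)** The decision $\mathbf b=\mathbf 0$ satisfies (3).
- **(a3)** Under (2), all $p_n\ge0$ and $D\in\mathcal I$.

Since $\mathbf R$ is entrywise nonnegative, (a2) implies that moving any entry of $\mathbf b\in\mathcal B^t$ toward zero keeps it in $\mathcal B^t$. Assumption (a3) makes $f_n^t$ convex in $b_n$.

## III. The Offline Equilibrium

Fix a horizon $T$ and a realization of the data. A feasible schedule $\{\tilde{\mathbf b}^t\}$ is an *offline equilibrium* if it solves
$$\min_{\{\mathbf b^t\}}\ \sum_{t<T}\sum_nf_n^t(b_n^t,\tilde{\mathbf b}_{-n}^t)\quad\text{subject to (1)–(3)}. \tag{5}$$
Such a schedule exists [9]. It is a variational generalized Nash equilibrium (GNE), in which all users face the same multipliers for the voltage limits. For affine prices, offline equilibria are exactly the minimizers of the potential, which is how [1] selects its GNE.

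Given $\boldsymbol\lambda\in\mathbb R^N$, call $\mathbf b\in\mathcal B^t$ a *stage equilibrium for* $\boldsymbol\lambda$ if $\mathbf y=\mathbf b$ minimizes
$$\sum_n\big[f_n^t(y_n,\mathbf b_{-n})-\lambda_ny_n\big]$$
over $\mathcal B^t$. Stage equilibria also exist by [9]. The number $\lambda_n$ is user $n$'s valuation of stored energy. The next property is familiar for a single store [5].

**Lemma 1.** *For each offline equilibrium there are valuations $\boldsymbol\lambda^t$ such that $\tilde{\mathbf b}^t$ is a stage equilibrium for $\boldsymbol\lambda^t$. Moreover, $\lambda_n^t>\lambda_n^{t-1}$ only if $\tilde s_n^t=S_n$, and $\lambda_n^t<\lambda_n^{t-1}$ only if $\tilde s_n^t=0$.*

*Proof:* Problem (5) has a convex Lipschitz cost and linear constraints. Let $\underline\nu_n^\tau,\overline\nu_n^\tau\ge0$ be multipliers for the lower and upper limits on $s_n^\tau$, and set $\lambda_n^t:=\sum_{\tau>t}(\underline\nu_n^\tau-\overline\nu_n^\tau)$. The Lagrangian separates over time. Complementary slackness gives the second claim. ∎

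A *real-time solver* chooses $\hat{\mathbf b}^t$ from $\omega^0,\dots,\omega^t$ and independent random bits. Its error in period $t$ is
$$\Delta^t:=c_p^t\,\|\hat{\mathbf b}^t-\tilde{\mathbf b}^t\|_2^2 .$$
This is the quantity controlled in the proof of [1, Th. 4], and it stays meaningful when some periods have $c_p^t=0$. Every result below holds for every measurable selection of offline equilibria.

## IV. A Real-Time Solver up to Cubic Tariffs

In this section $\psi$ has no kink. The marginal costs are
$$g_n^t(\mathbf b)=c_0^t-r^tc_r^t+c_p^t\big[\psi(D)+\psi'(D)p_n\big],$$
and stage equilibria are characterized by
$$(\mathbf g^t(\mathbf b)-\boldsymbol\lambda)^\top(\mathbf y-\mathbf b)\ge0\quad\text{for all }\mathbf y\in\mathcal B^t. \tag{6}$$
Fix uniform bounds $\underline g<g_n^t<\overline g$. Taking $\mathbf y$ to be $\mathbf b$ with its $n$-th entry zeroed gives
$$\lambda_n\le\underline g\ \Rightarrow\ b_n\le0,\qquad\lambda_n\ge\overline g\ \Rightarrow\ b_n\ge0. \tag{7}$$

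The weighted Lyapunov solver of [1] can be stated without a potential. It plays a measurably selected stage equilibrium for
$$\hat\lambda_n^t:=\overline g-w_n(\hat s_n^t+\underline b_n),\qquad w_n:=\frac{\overline g-\underline g}{S_n-\overline b_n+\underline b_n}. \tag{8}$$
As in [1], let $K:=\frac12\sum_nw_nB_n^2$, where $B_n:=\max\{\overline b_n,-\underline b_n\}$. The following estimate is of the type used in [10], [11].

**Lemma 2.** *Let $\eta\le2$ and $m:=4\sigma/(N+4)$. For all $\mathbf b,\mathbf b'\in\mathcal B^t$,*
$$(\mathbf g^t(\mathbf b)-\mathbf g^t(\mathbf b'))^\top(\mathbf b-\mathbf b')\ge m\,c_p^t\|\mathbf b-\mathbf b'\|_2^2.$$

*Proof:* The quadratic form of the Jacobian of $\mathbf g^t$ in direction $\mathbf x$ is $c_p^t\psi'(D)Q$, where
$$Q=\|\mathbf x\|_2^2+(\mathbf 1^\top\mathbf x)^2+(\mathbf v^\top\mathbf x)(\mathbf 1^\top\mathbf x),\qquad\mathbf v:=\frac{\psi''(D)}{\psi'(D)}\mathbf p.$$
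By (a3) and $\eta\le2$, the vector $\mathbf v$ is a convex combination of $\mathbf 0$ and the vectors $2\mathbf e_n$. Since $Q$ is affine in $\mathbf v$, it suffices to bound it at these points.

At $\mathbf v=\mathbf 0$, we have $Q\ge\|\mathbf x\|_2^2$. At $\mathbf v=2\mathbf e_n$, we have $Q=(x_n+\mathbf 1^\top\mathbf x)^2+\sum_{i\ne n}x_i^2$. Applying Cauchy–Schwarz to $2x_n=(x_n+\mathbf 1^\top\mathbf x)-\sum_{i\ne n}x_i$ gives $4x_n^2\le NQ$. Hence $\|\mathbf x\|_2^2\le(1+N/4)Q$. Integrate from $\mathbf b'$ to $\mathbf b$. ∎

The next two results are proved in the appendix.

**Theorem 1.** *Under (a1)–(a3) and iid data, if $\eta\le2$, the solver (8) respects (1) and satisfies*
$$\overline{\mathbb E}[\Delta^t]\le6K/m.$$

**Proposition 1.** *Assume (a1)–(a3), iid data, and $S_n=S$. If $\eta<\infty$ and $\mathbf R$ is diagonal, a feasible real-time solver that knows the data distribution achieves $\overline{\mathbb E}[\Delta^t]=O(1/S)$.*

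Thus the failure of Lemma 2 does not by itself prevent tracking. The picture changes once voltage limits are shared.

## V. Limits of All Real-Time Solvers

In this section $S_n=S$. The solver may know the data distribution, the horizon, and the equilibrium selection rule. It may see the next $\lfloor S^2\rfloor$ periods exactly, and its decisions need not be feasible.

**Theorem 2.** *For every tariff there are a one-user system, a finite set of data values, and $c>0$ with the following property. For each sufficiently large $S$, some iid distribution on that set satisfies (a1)–(a3) and forces $\underline{\mathbb E}[\Delta^t]\ge c/S$ for every solver.*

For $\psi(D)=D$, strong convexity shows that a feasible schedule exceeds the minimum potential by at least $\frac12\sum_t\Delta^t$. The cost gap in [1, Th. 3] therefore also has the optimal order in $S$ against the offline optimum.

**Theorem 3.** *Let $\eta>2$. There are a radial feeder, rate limits, an iid data distribution, and $c>0$, all independent of $S$, such that for all sufficiently large $S$, (a1)–(a3) hold and every solver has*
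$$\underline{\mathbb E}[\Delta^t]\ge c.$$
*One may take $N=3$ if $\psi$ has a kink, and any $N>2\eta/(\eta-2)$ otherwise.*

For instance, seven users suffice for a quartic tariff.

**Remark 1.** In Theorem 2, and in Theorem 3 with a kink, $c_p^t$ can be bounded away from zero, as the bound in [1, Th. 4] requires. That guarantee therefore cannot be extended to piecewise-linear tariffs when its target is the offline equilibrium. The construction for tariffs without kinks does use periods with $c_p^t=0$, which the model of [1] and Theorem 1 both allow.

**Remark 2.** The lower bounds concern distance from the offline variational equilibrium. They do not rule out small gains from unilateral deviation, or tracking a GNE with user-specific voltage multipliers.

### A. A reduction to single periods

The plan is to make the *mean* demand of user 1 independent of its valuation over an interval, while decisions in individual periods still depend on it. Within that interval, the user's SoC is an uncontrolled random walk. Its valuation must then be high or low according to whether the walk will next cause a shortage or a surplus.

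All constructions take $c_r^t=0$ and $\overline b_n=2\delta$ for a small $\delta>0$. Total demand stays within $O(\delta)$ of an interior point $D^*$ of $\mathcal I$. Because $\mathbf X$ is invertible, $\mathbf q^t$ can place the voltages at $\mathbf b=\mathbf 0$ anywhere in the allowed band. After scaling down the resistances, we can thus prescribe the headroom at one bus and make every other voltage limit redundant. Limits that are not mentioned are redundant.

A *gadget* consists of a feeder, a distribution $\gamma$ on data with $r=+1$, and the following positive numbers:

- an interval $\mathcal J_1=[\underline\theta,\overline\theta]$, with thresholds $\underline\theta<\lambda_-<\lambda_+<\overline\theta$;
- valuations $\theta_n\notin\mathcal J_1$ for $n\ge2$.

For $\boldsymbol\lambda=(\lambda,\theta_2,\dots,\theta_N)$ with $\lambda\in\mathcal J_1$, it must have two properties.

**(g1)** For each $\omega$, all stage equilibria have the same first entry $z(\omega,\lambda)$. This entry is Lipschitz in $\lambda$, uniformly in $\omega$.

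**(g2)** There are an atom $\omega^\dagger$ of $\gamma$ with $c_p=1$, a user $k$, and sets $\mathcal Y_\pm\subset\mathbb R$ at distance $d>0$ from each other. Every stage equilibrium at $\omega^\dagger$ has $b_k\in\mathcal Y_+$ if $\lambda>\lambda_+$, and $b_k\in\mathcal Y_-$ if $\lambda<\lambda_-$.

The gadget is *balanced* if it has a third property.

**(g3)** For some $\bar z$, we have $\mathbb E_\gamma z(\omega,\lambda)\le\bar z$ when $\lambda\le\lambda_+$, and $\mathbb E_\gamma z(\omega,\lambda)\ge\bar z$ when $\lambda\ge\lambda_-$.

**Lemma 3.** *Every gadget can be completed by discharge limits and finitely many further data values so that, for all large $S$, some distribution forces $\underline{\mathbb E}[\Delta^t]\ge c/S$ for every solver. If the gadget is balanced, a distribution independent of $S$ forces $\underline{\mathbb E}[\Delta^t]\ge c$.*

The proof is in the appendix. It remains to build gadgets. In each of them, $\omega^\dagger$ has $c_0=0$ and $c_p=1$.

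*Proof of Theorem 2:* Take one user and one data value $\omega^\dagger$, with load $D^*-\delta$. The cost is strongly convex, which gives (g1). Choose $\lambda_->0$ below all marginal costs on $[0,2\delta]$, and $\lambda_+$ above them. Then (g2) holds with $\mathcal Y_-=\{0\}$ and $\mathcal Y_+=\{2\delta\}$. ∎

### B. Tariffs with a kink

*Proof of Theorem 3 for $\eta=\infty$:* Let $\psi$ have one-sided slopes $a_-<a_+$ at $D^*$. Connect user 1 to the substation by its own line, and place users 2 and 3 in series on a second line. Use a single data value $\omega^\dagger$, with loads $(0,D^*-3\delta,0)$. Let the voltage limit at the nearer bus of the second line read $b_2+b_3\le2\delta$. Set
$$\lambda_\pm:=\psi(D^*)+a_\pm\delta,\qquad\theta_2:=\theta_3+\tfrac12(a_-+a_+)D^*.$$
Take $\mathcal J_1$ slightly larger than $[\lambda_-,\lambda_+]$. Take $\theta_3$ above $\mathcal J_1$ and above all marginal costs of user 3.

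The voltage limit is tight, since otherwise user 3 would charge more. Hence $D=D^*-\delta+b_1$, and $b_1$ minimizes the strongly convex function $b\,\psi(D^*-\delta+b)-\lambda b$ on $[0,2\delta]$. The minimizer is Lipschitz and nondecreasing in $\lambda$, and it equals $\delta$ exactly when $\lambda\in[\lambda_-,\lambda_+]$. This gives (g1), and (g3) with $\bar z=\delta$.

If $\lambda>\lambda_+$, then $D>D^*$, and for small $\delta$
$$g_2-g_3=\psi'(D)(p_2-p_3)=a_+D^*+O(\delta)>\theta_2-\theta_3.$$
Moving charge from user 2 to user 3 lowers the stage objective, so $b_3=2\delta$. If $\lambda<\lambda_-$, the slope is near $a_-$, the inequality is reversed, and $b_3=0$. This gives (g2), and Lemma 3 applies. ∎

### C. Tariffs without a kink

Here the flat mean demand comes from cancellation. We first build a period in which user 1 receives *less* energy when it values energy more. Its higher bid for headroom lowers the total demand and hence the slope of the tariff. A large consumer then holds back less, and takes more headroom than the others release.

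*Proof of Theorem 3 for $2<\eta<\infty$:* Choose $D^*$ inside a smooth piece so that
$$\eta^*:=\frac{D^*\psi''(D^*)}{\psi'(D^*)}>\frac{2N}{N-2}.$$

**Step 1: The period $\omega^\dagger$.** Place users 3, 2, and 1 along a line, at cumulative resistances proportional to $1$, $2$, and $\rho_1>N$. Attach the remaining users to the bus of user 3. Give user 2 the load $D^*-N\delta$ and the others none. Write $\mathbf x:=(b_2,\dots,b_N)$ and $\boldsymbol\rho:=(2,1,\dots,1)$, so that $\mathbf 1^\top\boldsymbol\rho=N$. Let the voltage limit at bus 1 be
$$\rho_1b_1+\boldsymbol\rho^\top\mathbf x\le(\rho_1+N)\delta.$$

Suppose $\lambda$ exceeds all marginal costs of user 1. Since $b_1=2\delta$ is infeasible, the limit is tight in any stage equilibrium:
$$b_1=\delta-\boldsymbol\rho^\top(\mathbf x-\delta\mathbf 1)/\rho_1. \tag{9}$$
This value lies in $(0,2\delta)$ for every $\mathbf x\in[0,2\delta]^{N-1}$. Restricting (6) to the face (9), we find that $\mathbf x$ solves the variational inequality on this box for the map
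$$\Phi_n(\mathbf x,\lambda):=g_n-\theta_n+\frac{\rho_n}{\rho_1}(\lambda-g_1),\qquad n\ge2.$$
As $\delta\to0$ and $\rho_1\to\infty$, the Jacobian $\nabla_{\mathbf x}\boldsymbol\Phi$ converges uniformly on the box to $\psi'(D^*)\mathbf J$, where
$$\mathbf J:=\mathbf I+\mathbf u\mathbf 1^\top,\qquad\mathbf u:=(1+\eta^*,1,\dots,1).$$

Two properties of $\mathbf J$ are needed. First, with $\mathbf U:=\operatorname{diag}(\mathbf u)$, the matrix $\mathbf U^{-1}\mathbf J=\mathbf U^{-1}+\mathbf 1\mathbf 1^\top$ is positive definite. Second, the Sherman–Morrison formula gives
$$\boldsymbol\rho^\top\mathbf J^{-1}\boldsymbol\rho=N+2-\frac{N(N+2\eta^*)}{N+\eta^*}=\frac{2N-(N-2)\eta^*}{N+\eta^*}<0. \tag{10}$$
Fix $\delta$ small and $\rho_1$ large so that both properties persist for $\nabla_{\mathbf x}\boldsymbol\Phi$. Then $\mathbf U^{-1}\boldsymbol\Phi$ is strongly monotone. Positive diagonal scaling does not change a variational inequality on a box, so the stage equilibrium is unique.

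Pick a large $\lambda^\circ$ and define the $\theta_n$ by $\boldsymbol\Phi(\delta\mathbf 1,\lambda^\circ)=\mathbf 0$. Because $\rho_n/\rho_1<1$, we may assume $0<\theta_n<\lambda^\circ-1$. By the implicit function theorem, the equilibrium value $z^\dagger(\lambda)$ of $b_1$ is $C^2$ near $\lambda^\circ$. By (9) and (10),
$$\frac{dz^\dagger}{d\lambda}=\rho_1^{-2}\,\boldsymbol\rho^\top(\nabla_{\mathbf x}\boldsymbol\Phi)^{-1}\boldsymbol\rho<0. \tag{11}$$

**Step 2: Exact cancellation.** Define
$$\varphi(y):=\psi(D^*-\delta+y)+y\,\psi'(D^*-\delta+y).$$
Near $y=\delta$, we have $\varphi'>0$. We also have $\varphi''=3\psi''+y\psi'''>0$ there, provided $\delta$ was chosen small enough.

For $\ell$ near $\delta$, let $\omega_\ell$ be a charging period with loads $(\ell,D^*-\delta,0,\dots,0)$ and coefficients
$$c_p=\varepsilon,\qquad c_0=\lambda^\circ-\varepsilon\varphi(\delta).$$
For small $\varepsilon>0$, we have $c_0>\theta_n$, so users $n\ge2$ do not charge. Parametrize the valuation of user 1 as $\lambda(y):=c_0+\varepsilon\varphi(y)$. Its marginal cost is $\lambda(\ell+b_1)$. For $y$ near $\delta$, it therefore charges
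$$z(\omega_\ell,\lambda(y))=[y-\ell]_+.$$

Let $G(y):=-z^\dagger(\lambda(y))$. By (11), $G'(\delta)>0$. Moreover, for small $\varepsilon$,
$$G''(\delta)=-\varepsilon\,(z^\dagger)'(\lambda^\circ)\,\varphi''(\delta)-\varepsilon^2(z^\dagger)''(\lambda^\circ)\,\varphi'(\delta)^2>0.$$
Fix such an $\varepsilon$ and a short interval $[y_-,y_+]$ around $\delta$ on which $G',G''>0$. On this interval, Taylor's formula reads
$$G(y)=G(y_-)+G'(y_-)[y-y_-]_++\int_{y_-}^{y_+}[y-\ell]_+\,G''(\ell)\,d\ell. \tag{12}$$

Let $\gamma$ be proportional to the measure with mass $1$ at $\omega^\dagger$, mass $G'(y_-)$ at $\omega_{y_-}$, and density $G''(\ell)$ on $\{\omega_\ell:y_-\le\ell\le y_+\}$. By (12), $\mathbb E_\gamma z$ is constant on $\mathcal J_1:=[\lambda(y_-),\lambda(y_+)]$. Thus (g1) and (g3) hold for any interior thresholds $\lambda_-<\lambda_+$. Property (g2) holds with $k=1$ by (11). Lemma 3 completes the proof. ∎

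## VI. Conclusions

For net consumers with iid data, the worst-case weighted error in tracking the offline variational equilibrium has two regimes. It has order $1/S$ when $\eta\le2$, and the solver of [1] attains this order. When $\eta>2$, it does not vanish with capacity for any real-time solver. The instances are worst-case constructions. It remains open how often the effect arises on actual feeders, and whether the smooth construction can dispense with fixed-price periods.

## Appendix

**Lemma 4.** *Suppose $\psi$ has no kink and every set of stage equilibria is convex. There are $\boldsymbol\lambda^*\in[\underline g,\overline g]^N$ and a rule $\mathbf b_*^t=\mathbf b_*(\omega^t)$ that selects stage equilibria for $\boldsymbol\lambda^*$ and has mean zero. Let $\mathbf b_\circ^t$ follow this rule, truncated whenever a battery fills or empties. Then $\{\mathbf b_\circ^t\}$ is feasible, and*
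$$\overline{\mathbb E}\,|b_{\circ,n}^t-b_{*,n}^t|\le B_n^2/S_n, \tag{13}$$
$$\overline{\mathbb E}\big[(\mathbf g^t(\tilde{\mathbf b}^t)-\mathbf g^t(\mathbf b_*^t))^\top(\tilde{\mathbf b}^t-\mathbf b_*^t)\big]\le2K. \tag{14}$$

*Proof:* The sets of stage equilibria are nonempty, compact, convex, uniformly bounded, and upper semicontinuous in $\boldsymbol\lambda$. The set $\mathcal Z(\boldsymbol\lambda)$ of expectations of their measurable selections inherits these properties [16]. Let $\Pi$ denote projection onto $[\underline g,\overline g]^N$. By Kakutani's theorem, the correspondence
$$(\boldsymbol\lambda,\mathbf z)\mapsto\{\Pi(\boldsymbol\lambda-\mathbf z)\}\times\mathcal Z(\boldsymbol\lambda)$$
has a fixed point. If $z_n>0$ there, then $\lambda_n=\underline g$, contradicting (7). Likewise $z_n<0$ is impossible. Hence $\mathbf z=\mathbf 0$.

Truncation moves entries toward zero, so it preserves feasibility. For (13), use the standard second-moment bound for a reflected walk. With $y^t:=s_{\circ,n}^t-S_n/2$,
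$$(y^{t+1})^2\le(y^t+b_{*,n}^t)^2-S_n|b_{\circ,n}^t-b_{*,n}^t|.$$
The cross term has mean zero, and telescoping gives (13).

Optimality in (5) implies $\sum_t\mathbf g^t(\tilde{\mathbf b}^t)^\top(\tilde{\mathbf b}^t-\mathbf b_\circ^t)\le0$. Both schedules have bounded sums, so
$$\sum_t(\mathbf g^t(\tilde{\mathbf b}^t)-\boldsymbol\lambda^*)^\top(\tilde{\mathbf b}^t-\mathbf b_*^t)\le(\overline g-\underline g)\sum_t\|\mathbf b_\circ^t-\mathbf b_*^t\|_1+O(1),$$
where the last term does not grow with $T$. By (6), $(\mathbf g^t(\mathbf b_*^t)-\boldsymbol\lambda^*)^\top(\tilde{\mathbf b}^t-\mathbf b_*^t)\ge0$. Subtracting this and using (13) proves (14). ∎

*Proof of Theorem 1:* If $\hat s_n^t\ge S_n-\overline b_n$, then $\hat\lambda_n^t\le\underline g$, and (7) prevents charging. If $\hat s_n^t\le-\underline b_n$, it prevents discharging. Hence (1) holds.

The solution set of a continuous monotone variational inequality is convex, so Lemma 4 applies. Let $V^t:=\sum_n(\hat\lambda_n^t-\lambda_n^*)^2/(2w_n)$. By (8),
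$$V^{t+1}-V^t\le K-(\hat{\boldsymbol\lambda}^t-\boldsymbol\lambda^*)^\top\hat{\mathbf b}^t.$$
The vector $\mathbf b_*^t$ has mean zero and is independent of $\hat{\boldsymbol\lambda}^t$. Therefore
$$\overline{\mathbb E}\big[(\hat{\boldsymbol\lambda}^t-\boldsymbol\lambda^*)^\top(\hat{\mathbf b}^t-\mathbf b_*^t)\big]\le K.$$
Adding (6) for the two stage equilibria and applying Lemma 2 shows that the bracket is at least $mc_p^t\|\hat{\mathbf b}^t-\mathbf b_*^t\|_2^2$. Lemma 2 and (14) also give $\overline{\mathbb E}[c_p^t\|\tilde{\mathbf b}^t-\mathbf b_*^t\|_2^2]\le2K/m$. Thus $\overline{\mathbb E}[\Delta^t]\le2(K+2K)/m$. ∎

*Proof of Proposition 1:* We adapt the comparison argument of [12]. The set $\mathcal B^t$ is now a box. Suppose $c_p^t>0$, and let $\mathbf b,\mathbf b'$ be stage equilibria for $\boldsymbol\lambda,\boldsymbol\lambda'$. Then
$$D\ge D'\ \text{and}\ \lambda_n\le\lambda_n'\quad\Rightarrow\quad b_n\le b_n', \tag{15}$$
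since $b_n>b_n'$ would give $\lambda_n\ge g_n^t(\mathbf b)>g_n^t(\mathbf b')\ge\lambda_n'$. In particular, stage equilibria are unique. When $c_p^t=0$, they form a box. Hence Lemma 4 applies.

Let $\mathbf x^t:=\tilde{\mathbf b}^t-\mathbf b_*^t$ and $\mathcal A^t:=\{n:\lambda_n^t>\lambda_n^*\}$. Suppose $c_p^t>0$. If $\mathbf 1^\top\mathbf x^t\ge0$, then (15) gives $x_n^t\le0$ outside $\mathcal A^t$. Otherwise it gives $x_n^t\ge0$ on $\mathcal A^t$. In both cases,
$$\sum_{n\in\mathcal A^t}x_n^t\ge[\mathbf 1^\top\mathbf x^t]_+.$$
When $c_p^t=0$, the left side is nonnegative.

Consider a maximal run of periods with $n\in\mathcal A^t$ that touches neither end of the horizon. By Lemma 1, the battery goes from full to empty, so $\sum\tilde b_n^t=-S\le\sum b_{\circ,n}^t$ over the run. The at most two other runs contribute a bounded amount. Summing over runs and users, applying (13), and arguing symmetrically for $\lambda_n^t<\lambda_n^*$ yields
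$$\overline{\mathbb E}\big[c_p^t\,|\mathbf 1^\top\mathbf x^t|\big]=O(1/S).$$
Since $\psi'$ is Lipschitz, the bracket in (14) is at least $c_p^t(\sigma\|\mathbf x^t\|_2^2-C|\mathbf 1^\top\mathbf x^t|)$ for a constant $C$. Hence $\overline{\mathbb E}[c_p^t\|\mathbf x^t\|_2^2]=O(1/S)$. By (13), the solver $\mathbf b_\circ^t$ has the claimed error. ∎

*Proof of Lemma 3:* For the first claim put $\bar z:=0$ and $\pi:=\pi_0/S$. For the second take $\bar z$ from (g3) and $\pi:=\pi_0$. The small constant $\pi_0$ is fixed in Step 5. Until then, all constants are uniform in small $\pi$.

**Step 1: The distribution.** Let $\mathcal J_n:=\{\theta_n\}$ for $n\ge2$, and let $\mathcal P:=\{\underline\theta,\overline\theta,\theta_2,\dots,\theta_N\}$. Add *fixed-price periods*, which have $c_p=0$ and loads $D^*/N$. There is one discharging period at each price $c_0\in\mathcal P$, and one charging period at a positive price below $\min\mathcal P$. Each has probability $\mu:=(1-\pi)/(|\mathcal P|+1)$. With probability $\pi$, draw a *gadget period* from $\gamma$.

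Let $k_n$ count the prices in $\mathcal P$ that are at least $\max\mathcal J_n$. Set the discharge limits $d_n=-\underline b_n$ to
$$d_1:=\frac{2\delta+\pi\bar z/\mu}{k_1},\qquad d_n:=\frac{2\delta}{k_n-1/2}\quad(n\ge2).$$
For small $\pi$, they lie in $[2\delta/|\mathcal P|,4\delta]$. Thus (a1)–(a3) hold for small $\delta$ and large $S$.

**Step 2: Valuations stay in $\mathcal J_n$.** In a fixed-price period, a user trades at full rate if trading is strictly profitable, and not at all if it is strictly unprofitable. Consequently, while $\lambda_n^\tau>\max\mathcal J_n$, the decision $\tilde b_n^\tau$ is at least a bounded function $\zeta(\omega^\tau)$ with mean
$$\mu[2\delta-(k_n-1)d_n]\ge\mu d_n/2-2\delta\pi>0.$$
By Chernoff's bound, there are $\chi>0$ and $\varrho<1$ such that a sum of $j$ copies of $\zeta$ is at most $x$ with probability at most $\varrho^je^{\chi x}$.

Suppose $\lambda_n^t>\max\mathcal J_n$, and take the maximal run containing $t$ on which this holds. If it touches neither end of the horizon, Lemma 1 gives $\sum\zeta\le-S$ over the run. Otherwise its length is at least $\min\{t,T-t\}$, and $\sum\zeta\le S$. A union bound over runs gives probability at most
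$$e^{-\chi S}\sum_{j\ge1}j\varrho^j+e^{\chi S}\sum_{j\ge\min\{t,T-t\}}j\varrho^j.$$
The case $\lambda_n^t<\min\mathcal J_n$ is symmetric, since the decisions are then at most a function with mean at most $-\mu d_n/2+2\delta\pi<0$.

Let $H:=\lfloor S^2\rfloor+1$, and consider the window $[t-2H,t+2H)$. Exclude the values of $t$ near the ends of the horizon; their number can be taken independent of $T$. For the remaining $t$, outside an event of probability $O(He^{-\chi S})$,
$$\lambda_n^\tau\in\mathcal J_n\quad\text{for all $n$ and all $\tau$ in the window.} \tag{16}$$
From now on, condition on $\omega^t=\omega^\dagger$. This event has probability $\pi\gamma(\omega^\dagger)$, so (16) still fails with probability tending to zero as $S\to\infty$.

**Step 3: The SoC of user 1 follows a random walk.** Drop the index 1. In a fixed-price period, let $\xi^\tau$ be this user's decision when its valuation is interior to $\mathcal J_1$. In a gadget period, let $\xi^\tau:=\bar z$. By the choice of $d_1$, the walk $W_j:=\sum_{\tau<j}\xi^\tau$ has mean-zero increments. They are bounded, and their variance is at least $4\mu\delta^2$.

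We claim that there is a random variable $\mathcal E$ with the following property. Assume (16), and let $[i,j)$ be a subinterval of the window on which $\lambda^\tau$ changes direction at most once. Then
$$\begin{aligned}
\tilde s^j-\tilde s^i&\le W_j-W_i+\mathcal E&&\text{if }\lambda^\tau\le\lambda_+\text{ on }[i,j),\\
\tilde s^j-\tilde s^i&\ge W_j-W_i-\mathcal E&&\text{if }\lambda^\tau\ge\lambda_-\text{ on }[i,j).
\end{aligned} \tag{17}$$
Fixed-price periods satisfy $\tilde b^\tau\le\xi^\tau$ in the first case and $\tilde b^\tau\ge\xi^\tau$ in the second. Only gadget periods need attention.

For the first claim of the lemma, let $\mathcal E$ be $2\delta$ times the number of gadget periods in the window. Then $\mathbb E\mathcal E=O(\pi H+1)$.

For the second, put $e^\tau(x):=z(\omega^\tau,x)-\mathbb E_\gamma z(\omega,x)$ in gadget periods, and $e^\tau:=0$ otherwise. By (g3), it suffices to bound the absolute value of
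$$\sum_{\tau\in[i,j)}e^\tau(\lambda^\tau)=\sum_{\tau\in[i,j)}e^\tau(\underline\theta)+\int_{\mathcal J_1}\ \sum_{\tau\in[i,j):\,\lambda^\tau>x}\dot e^\tau(x)\,dx,$$
where the dot denotes the derivative in $x$. The inner sum runs over at most two intervals. Let $\|\cdot\|_*$ denote the largest absolute sum over a subinterval of the window. We may then take
$$\mathcal E:=\|e(\underline\theta)\|_*+2\int_{\mathcal J_1}\|\dot e(x)\|_*\,dx.$$
For almost every $x$, apart from the bounded term $\tau=t$, these sums have independent mean-zero terms of variance $O(\pi)$, by (g1). Doob's maximal inequality gives $\mathbb E\mathcal E=O(\sqrt{\pi H}+1)$.

In both cases, Markov's inequality yields
$$\Pr(\mathcal E>S/20)=O(\sqrt{\pi_0}+1/S). \tag{18}$$

**Step 4: Two futures force opposite valuations.** Let $h_\downarrow$ and $h_\uparrow$ be the piecewise-linear functions with the following values.

| $u$ | $-2$ | $-1$ | $0$ | $1$ | $2$ |
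|---|---|---|---|---|---|
| $h_\downarrow$ | $-1/4$ | $1/4$ | $0$ | $0$ | $-2$ |
| $h_\uparrow$ | $-1/4$ | $1/4$ | $0$ | $0$ | $2$ |

Put $w(u):=(W_{t+uH}-W_t)/S$, interpolated linearly. Let $\mathcal C$ be the event that $w$ is within $1/40$ of their common part on $[-2,1]$. Let $\mathcal F_\downarrow$ be the event that $w(u)-w(1)$ is within $1/40$ of $h_\downarrow$ on $[1,2]$, and define $\mathcal F_\uparrow$ likewise.

Assume (16) and $\mathcal E\le S/20$. On $\mathcal C\cap\mathcal F_\downarrow$ or $\mathcal C\cap\mathcal F_\uparrow$, the right sides of (17), divided by $S$, are within $3/20$ of the corresponding increment of $h_\downarrow$ or $h_\uparrow$.

*On $\mathcal C\cap\mathcal F_\downarrow$, we have $\lambda^t>\lambda_+$.* Suppose not. Let $[i,j)$ be the maximal run within $[t-H,t+2H)$ that contains $t$ and has $\lambda^\tau\le\lambda_+$. Since $h_\downarrow$ is nonincreasing on this range, (17) bounds any rise of the SoC by $3S/20$ wherever it applies.

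If a decrease of $\lambda^\tau$ in the run were followed by an increase, some constant stretch of $\lambda^\tau$ would take the battery from empty to full, by Lemma 1. That is impossible. Hence $\lambda^\tau$ changes direction at most once, and (17) applies to the whole run. There are three cases.

- If $j=t+2H$, then (17) gives $\tilde s^j-\tilde s^i\le(-2+3/20)S<-S$, violating (1).
- If $j<t+2H$ and $i>t-H$, then Lemma 1 gives $\tilde s^i=0$ and $\tilde s^j=S$. This rise exceeds $3S/20$.
- If $j<t+2H$ and $i=t-H$, then $\tilde s^j=S$. But (17) gives $\tilde s^j-\tilde s^i\le(-1/4+3/20)S<0$.

Each case is a contradiction.

*On $\mathcal C\cap\mathcal F_\uparrow$, we have $\lambda^t<\lambda_-$.* Suppose not. Take the maximal run $[i,j)$ within $[t-2H,t+2H)$ that contains $t$ and has $\lambda^\tau\ge\lambda_-$. Now (17) bounds any fall by $(1/4+3/20)S<S$. As before, no increase of $\lambda^\tau$ is followed by a decrease, so (17) applies to the run.

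- If $j=t+2H$, the SoC rises by at least $(7/4-3/20)S>S$.
- If $j<t+2H$ and $i>t-2H$, the battery goes from full to empty.
- If $j<t+2H$ and $i=t-2H$, the SoC rises by at least $S/10$ and yet ends at zero.

Again each case is a contradiction.

**Step 5: The solver cannot tell the futures apart.** Brownian motion stays in any tube around a continuous path from the origin with positive probability. By the functional central limit theorem, each of $\mathcal C,\mathcal F_\downarrow,\mathcal F_\uparrow$ therefore has probability at least some $\kappa>0$ for large $S$, where $\kappa$ does not depend on $\pi_0$. Using (18), fix $\pi_0$ so that, for large $S$, conditions (16) and $\mathcal E\le S/20$ both hold with probability at least $1-\kappa^2/2$.

The decision $\hat b_k^t$ is at distance at least $d/2$ from $\mathcal Y_+$ or from $\mathcal Y_-$. The events $\mathcal F_\downarrow$ and $\mathcal F_\uparrow$ depend only on periods from $t+H$ onward, so they are independent of $\mathcal C$ and the solver's information. With probability at least $\kappa^2$, the event $\mathcal C$ occurs together with a future that corresponds to such a distant set.

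By Step 4 and (g2), we have $|\hat b_k^t-\tilde b_k^t|\ge d/2$ with conditional probability at least $\kappa^2/2$. Removing the conditioning gives
$$\mathbb E[\Delta^t]\ge\pi\,\gamma(\omega^\dagger)\,\kappa^2d^2/8$$
for all but a bounded number of periods. Averaging over $t$ proves both claims. ∎

*Proof of Remark 1:* Give the fixed-price periods a small coefficient $c_p=\varepsilon'>0$. Their marginal costs move by $O(\varepsilon')$, so Step 2 holds with each $\mathcal J_n$ enlarged by $O(\varepsilon')$. For the one-user and kink gadgets, the properties used in the proof persist on these enlarged sets. The thresholds $\lambda_\pm$ are interior to $\mathcal J_1$, so the comparisons with $\xi^\tau$ in Step 3 also persist. The remaining steps are unchanged. ∎

## References

[1] S. Gupta, V. Kekatos, and W. Saad, "Optimal real-time coordination of energy storage units as a voltage-constrained game," *IEEE Trans. Smart Grid*, 2019; arXiv:1712.08554.

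[2] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[3] R. Urgaonkar, B. Urgaonkar, M. J. Neely, and A. Sivasubramaniam, "Optimal power cost management using stored energy in data centers," in *Proc. ACM SIGMETRICS*, 2011.

[4] J. Qin, Y. Chow, J. Yang, and R. Rajagopal, "Distributed online modified greedy algorithm for networked storage operation under uncertainty," arXiv:1406.4615.

[5] J. Cruise, L. Flatley, R. Gibbens, and S. Zachary, "Control of energy storage with market impact: Lagrangian approach and horizons," *Oper. Res.*, 2019.

[6] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," *Stochastic Process. Appl.*, 2015.

[7] J. Anunrojwong, A. Kumar, and R. Kumar, "Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage," arXiv:2610.07285.

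[8] K. Asgari and M. J. Neely, "Optimal regret for online storage control via cumulative policies," arXiv:2609.21262.

[9] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, 1965.

[10] E. Altman, T. Başar, T. Jiménez, and N. Shimkin, "Competitive routing in networks with polynomial costs," *IEEE Trans. Autom. Control*, 2002.

[11] H. Chen, Y. Li, R. H. Y. Louie, and B. Vucetic, "Autonomous demand side management based on energy consumption scheduling and instantaneous load billing: An aggregative game approach," arXiv:1306.3383.

[12] A. Orda, R. Rom, and N. Shimkin, "Competitive routing in multiuser communication networks," *IEEE/ACM Trans. Netw.*, 1993.

[13] M. Klimm and P. Warode, "Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians," arXiv:1811.08354.

[14] M. Hajiaghayi and M. Mahdavi, "Sharp complexity thresholds for network Cournot competition," arXiv:2611.24931.

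[15] Z. Jiang, X. Nie, and S. Skoulakis, "The welfare gap of strategic storage: Universal bounds and price non-linearity," arXiv:2602.19660.

[16] R. J. Aumann, "Integrals of set-valued functions," *J. Math. Anal. Appl.*, 1965.
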